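\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bone}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator*{\avg}{avg}

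\title{Graph Matching and Regularized Semidefinite Relaxations:\\ Arbitrary Spectra and Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching two weighted graphs means finding the relabeling of one that correlates best with the other. We prove that this quadratic assignment problem has a polynomial-time additive approximation scheme when just \emph{one} of the two matrices is random. The random matrix $A$ may have Haar eigenvectors and any centered spectrum of stable rank $n^{\Omega(1)}$, or it may be a dense Erd\H{o}s--R\'enyi graph. The second matrix is arbitrary and may be chosen after seeing $A$.

With a ridge penalty, the same relaxation recovers a latent matching under fully adversarial noise. If the matching has correlation $\rho$, for any constant $\rho>0$, the output has root mean square overlap at least $\rho-\eps$ with it. No estimator can guarantee more than $\rho$, whatever its running time. If the pair of matrices is rotationally invariant in law and both have polynomial stable rank, recovery is exact at every constant correlation. This covers the Gaussian Wigner model and the row permutation of the Gaussian bipartite model for all $m\ge n$. The main step is a proof that a constant level of the sum-of-squares hierarchy certifies that $A$ has no approximate symmetries.
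\end{abstract}

\tableofcontents

\section{Introduction}

Let $A$ and $B$ be the symmetric weighted adjacency matrices of two graphs on $[n]=\{1,\dots,n\}$, and write $B^\pi_{ij}=B_{\pi(i),\pi(j)}$. \emph{Graph matching} is the quadratic assignment problem (QAP)
\begin{equation}\label{eq:QAP}
\max_{\pi\in\cS_n}\ \corr(\pi),\qquad \corr(\pi)=\frac{\ip{A}{B^\pi}}{\|A\|_F\|B\|_F}.
\end{equation}
In the worst case it is hard to approximate within a constant factor \cite{MMS10}. For matrices with bounded entries, the algorithm of Arora, Frieze and Kaplan \cite{AFK02} maximizes $\ip A{B^\pi}$ up to $\eps n^2$, but needs time $n^{O(\eps^{-2}\log n)}$. Work on polynomial-time methods has therefore concentrated on models in which both the graph and the noise are random.

Fan, Mao, Wu and Xu \cite{FMWX19} showed that a ridge-regularized quadratic relaxation of \eqref{eq:QAP}, called GRAMPA, matches Gaussian Wigner matrices at noise level $O(1/\log n)$. Their analysis is driven by rotational invariance. In the noiseless case it uses only that the eigenvectors of $A$ are Haar distributed and that the eigenvalues follow a bounded, compactly supported density. They leave open what happens when the spectrum degenerates. This raises a more general question: are random eigenvectors in one of the two matrices enough to make \eqref{eq:QAP} tractable? We show that they are, for nearly any spectrum and with no assumption on the other matrix.

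\subsection{Semi-random weighted graph matching}\label{sec:model}

Let $\sr(A)=\|A\|_F^2/\|A\|^2$ be the stable rank. We consider two models for $A$.
\begin{itemize}
\item \emph{Invariant model}, with a parameter $\alpha\in(0,1]$. Here $A=U\Lambda U^\top$, where $U$ is Haar orthogonal and $\Lambda\neq0$ is any deterministic diagonal matrix with $\Tr\Lambda=0$ and $\sr(\Lambda)\ge n^\alpha$. The trace condition is only a centering, since adding a multiple of $\bI$ to $A$ adds a constant to $\ip A{B^\pi}$. All our bounds are uniform in $\Lambda$, so by conditioning they cover the GOE, Wishart matrices and other invariant ensembles.
\item \emph{Wigner model}, with a parameter $\beta\ge1$. Here $A$ has zero diagonal, and the entries above the diagonal are independent with mean $0$, variance $1$ and $|A_{ij}|\le\beta$. The standardized adjacency matrix of a dense Erd\H{o}s--R\'enyi graph is an example. For this model we put $\alpha=1$.
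\end{itemize}
There is no model for $B$. An adversary who knows $A$ and has unlimited computing power may choose it.

\begin{theorem*}[Informal statement]
With high probability over $A$, the following hold for every $B$. Problem \eqref{eq:QAP} can be solved to any fixed additive accuracy in polynomial time. If $\corr(\pi^*)\ge\rho$ for a constant $\rho>0$, then $\pi^*$ can be estimated in polynomial time with the best overlap that any estimator can guarantee.
\end{theorem*}

For instance, given $G\sim G(n,1/2)$ and an arbitrary graph $H$, the least number of edge edits that make $H$ isomorphic to $G$ can be computed up to $\eps n^2$ in polynomial time. If $H$ is obtained by flipping any $49\%$ of the vertex pairs of $G$ and relabeling, a constant fraction of the labels is still recovered in expectation.

Under independent noise, much has been proved since \cite{FMWX19}. Constant noise was reached in \cite{MRT23}, and every correlation above Otter's threshold in \cite{MWXY23}. The closest earlier results are those of Ding and Li \cite{DL22,DL23}. Starting from a constant number of guessed seeds, their iterative algorithm handles every constant correlation, for Gaussian Wigner matrices and for Erd\H{o}s--R\'enyi graphs of polynomial degree. Gaussian point clouds and random geometric graphs were treated in \cite{NSX26,HJLL26}. Each of these analyses uses the specific joint law of $(A,B)$, and \cite{DL23} asks for algorithms that are robust to the model.

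Less is known about adversarial noise. Statistical limits under node corruption are studied in \cite{AH24}. The efficient algorithm of \cite{Li25} allows the adversary to alter a principal submatrix on an inverse polylogarithmic fraction of the vertices. We know of no earlier polynomial-time guarantee that allows an arbitrary $B$ at an arbitrary constant correlation, or that covers a general spectrum at constant noise. Among convex methods, the doubly stochastic relaxation is known to succeed at noise $o(n^{-1/2}/\log^4n)$ \cite{MVVW26}. The power of sum-of-squares for random graph matching was raised as a question in \cite{BCLSS19}; on worst-case sparse instances the hierarchy is known to fail \cite{OWWZ14}.

\subsection{A regularized semidefinite method}

Identify $\pi$ with the permutation matrix $X$ having $X_{i,\pi(i)}=1$, so that $\ip A{B^\pi}=\ip{X^\top AX}B$. Let $\cF_k$ be the space of real functions on $\cS_n$ spanned by products of at most $k$ entries of $X$. A \emph{pseudo-expectation of level $\ell$} is a linear functional $\tE$ on $\cF_{2\ell}$ with
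\[
\tE\,1=1,\qquad \tE f^2\ge0\quad\text{for all }f\in\cF_\ell .
\]
Every probability distribution on $\cS_n$ defines one. If $\tE X_{ij}>0$, \emph{conditioning on $X_{ij}$} gives the pseudo-expectation $f\mapsto\tE[X_{ij}f]/\tE X_{ij}$, of level $\ell-1$. The \emph{moment tensor} of $\tE$ is
\[
\Sigma=n^{-1}\,\tE[X\otimes X].
\]

\begin{algorithm}[ht]
\caption{Matching by a regularized sum-of-squares relaxation}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Nonzero symmetric matrices $A,B$, a level $\ell\ge3$, a ridge parameter $\eta\ge0$.
\STATE Find a pseudo-expectation of level $\ell$ that solves, up to additive error $1/n$,
\begin{equation}\label{eq:sdp}
\max_{\tE}\ \frac{\tE\ip{X^\top AX}{B}}{\|A\|_F\|B\|_F}-\eta\|\Sigma\|_F^2 .
\end{equation}
\STATE Draw $t$ uniformly from $\{0,\dots,\ell-3\}$. Repeat $t$ times: draw $i$ uniformly, draw $j$ with probability $\tE X_{ij}$, and condition $\tE$ on $X_{ij}$.
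\STATE Round the doubly stochastic matrix $\tE X$ to a permutation $\hat\pi$ by the merging procedure of Section~\ref{sec:round}. Output $\hat\pi$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs in time $n^{O(\ell)}$. Indeed, inner products of monomials under the uniform distribution on $\cS_n$ are explicit rational numbers. Bases of $\cF_\ell$ and $\cF_{2\ell}$, and the multiplication map between them, can thus be computed by linear algebra. The feasible set of \eqref{eq:sdp} is bounded, and the uniform distribution is a strictly feasible point of bit length $n^{O(\ell)}$. The ellipsoid method \cite{GLS88} then applies.

\subsection{Why a constant level suffices}

Rounding by conditioning \cite{BRS11} normally takes about $\log n$ steps when the variables have $n$ possible values, because progress is measured by entropy. If progress is measured by collision probability, a constant number of steps is enough. The conclusion is then weaker: the output reproduces $\Sigma$ only in Frobenius norm. For a general $A$ this does not control the objective. For a random $A$ we prove that it does, because the map from $\Sigma$ to $\tE[X^\top AX]$ is nearly an isometry on the feasible set.

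This property does not mention $B$, which is why $B$ may be adversarial. To prove it, we first use convexity to replace $A$ by independent sign or Gaussian matrices. We then bound a power of their correlation by a quadratic form in the permutation, with coefficients determined by the images of a constant number of vertices. The matrix of that form is an average of Kronecker products, and its norm tends to zero as the number of vertices grows.

Several ingredients are borrowed. Comparing two copies of a pseudo-expectation of small norm comes from list-decodable estimation \cite{KKK19,RY20}. Transferring sum-of-squares bounds between distributions by convexity appears in \cite{DHPT25}. Our bound on Kronecker sums uses the positivity of Wick weights, an idea from \cite{HT99}. The merging procedure is that of \cite{AFK02}. That a constant number of seeds can offset a small correlation was discovered in \cite{DL22}.

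\subsection{Notation}

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\circ$ for the entrywise product and $\bJ=\bone\bone^\top$. Matrices are vectorized row by row, so $\ip R{FYF'^\top}=\vecc(R)^\top(F\otimes F')\vecc(Y)$. For a random matrix $H$ we put $\|H\|_{L^p}=(\E\|H\|^p)^{1/p}$. A \emph{Gaussian matrix} has i.i.d.\ $N(0,1)$ entries, and a \emph{sign matrix} has i.i.d.\ uniform $\pm1$ entries. The overlap $\ov(\pi,\pi')$ is the fraction of vertices at which $\pi$ and $\pi'$ agree. The constants $C,c$ are universal, $C_\alpha$ depends only on $\alpha$, and their values may change. All parameters other than dimensions are fixed as $n\to\infty$ unless stated otherwise, and $n$ is assumed large in terms of them.

\section{Main results}

\subsection{Adversarial noise}

In the next two theorems, $A$ follows either model of Section~\ref{sec:model}, $\eps\in(0,1)$, and
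\[
\ell=\lceil C_0\,\eps^{-C/\alpha}\rceil ,
\]
where $C_0$ depends only on $\alpha$ and $\beta$. Both conclusions hold on a single event, determined by $A$, of probability at least $1-e^{-n}$. Probabilities and expectations in the conclusions refer to the algorithm's own randomness.

\begin{theorem}[Approximation scheme]\label{thm:ptas}
For every symmetric $B\ne0$, Algorithm~\ref{alg:main} with $\eta=0$ satisfies
\[
\corr(\hat\pi)\ge\max_{\pi\in\cS_n}\corr(\pi)-\eps
\]
with probability at least $1/2$. The best of $n$ independent runs does so with probability at least $1-2^{-n}$.
\end{theorem}

A maximizer of \eqref{eq:QAP} need not resemble a given latent matching, since the adversary can plant a second, stronger one. The ridge penalty makes the solution spread over all matchings that are well correlated.

\begin{theorem}[Recovery]\label{thm:recovery}
Let $\rho\in(0,1]$. For every symmetric $B\neq0$ and every $\pi^*$ with $\corr(\pi^*)\ge\rho$, Algorithm~\ref{alg:main} with $\eta=1/(4\rho)$ satisfies
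\[
\E\big[\ov(\hat\pi,\pi^*)^2\big]\ge\rho^2-\eps .
\]
\end{theorem}

In particular, $k$ independent runs produce a permutation with squared overlap at least $\rho^2-2\eps$, except with probability $e^{-\eps k}$. If $\|B^{\pi^*}-A\|_F\le\sigma\|A\|_F$ with $\sigma<1$, we may take $\rho^2=1-\sigma^2$, and the expected fraction of mismatched vertices is at most $\sigma^2+\eps$. The constant $\rho^2$ cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\rho+\eps\le1$, and let $\pi^*$ be uniform and independent of $A$. There is a choice of $B$ such that $\corr(\pi^*)\ge\rho$ with probability $1-o(1)$, and every estimator $\hat\pi(A,B)$ has $\E[\ov(\hat\pi,\pi^*)^2]\le(\rho+\eps)^2+o(1)$.
\end{proposition}

\subsection{Proof outline for Theorems~\ref{thm:ptas} and~\ref{thm:recovery}}

A permutation matrix $T$ that fixes a fraction $x$ of the vertices fixes a fraction $x^2$ of the entries of $A$. For a generic $A$ this should be the only source of correlation between $A$ and $TAT^\top$. Define
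\begin{equation}\label{eq:Delta}
\Delta_\ell(A)=\sup_{\tE}\left|\tE\left[\frac{\ip A{TAT^\top}}{\|A\|_F^2}-\Big(\frac{\Tr T}{n}\Big)^2\right]\right|,
\end{equation}
where the supremum is over pseudo-expectations of level $\ell$ in the variable $T$.

\begin{theorem}[Certified asymmetry]\label{thm:cert}
Let $A$ follow either model and let $\delta\in(0,1)$. If $\ell\ge C_0\delta^{-C/\alpha}$, with $C_0=C_0(\alpha,\beta)$, then $\Delta_\ell(A)\le\delta$ with probability at least $1-e^{-n}$.
\end{theorem}

\begin{lemma}\label{lem:round}
Apply steps 3 and 4 of Algorithm~\ref{alg:main} to any pseudo-expectation of level $\ell$ with moment tensor $\Sigma$. The law of the output has a moment tensor $\widehat\Sigma$ with
$\|\widehat\Sigma-\Sigma\|_F\le(\ell-2)^{-1/2}+Cn^{-1/4}\sqrt{\log n}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:ptas} and~\ref{thm:recovery}]
Put $\delta=\eps^2/100$. Choose $\ell$ so that Theorem~\ref{thm:cert} applies and the bound in Lemma~\ref{lem:round} is at most $\eps/10$. Assume $\Delta_\ell(A)\le\delta$, and write $\cA\Sigma=\tE[X^\top AX]/\|A\|_F$. This is a linear function of $\Sigma$.

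Let $\tE,\tE'$ have level $\ell$, variables $X,X'$ and moment tensors $\Sigma,\Sigma'$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so $\tE\otimes\tE'$ is nonnegative on squares of elements of $\cF_\ell\otimes\cF_\ell$. If $f\in\cF_k$, then $f(XX'^\top)\in\cF_k\otimes\cF_k$. Hence $f\mapsto(\tE\otimes\tE')f(XX'^\top)$ is a pseudo-expectation of level $\ell$ in $T=XX'^\top$. Since $\ip A{TAT^\top}=\ip{X^\top AX}{X'^\top AX'}$ and $\Tr T=\ip X{X'}$, definition \eqref{eq:Delta} gives
\begin{equation}\label{eq:rip}
\big|\ip{\cA\Sigma}{\cA\Sigma'}-\ip\Sigma{\Sigma'}\big|\le\delta .
\end{equation}

Set $h(\Sigma)=\ip{\cA\Sigma}B/\|B\|_F$, and let $\Sigma$ now denote the solution found in step 2. Suppose first that $\eta=0$. Then $h(\Sigma)\ge\max_\pi\corr(\pi)-1/n$. By \eqref{eq:rip},
\[
\|\cA\Sigma-\cA\widehat\Sigma\|_F^2\le\|\Sigma-\widehat\Sigma\|_F^2+4\delta\le\eps^2/16 .
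\]
Therefore $\E\corr(\hat\pi)=h(\widehat\Sigma)\ge\max_\pi\corr(\pi)-\eps/2$. Markov's inequality, applied to the nonnegative deficit, proves Theorem~\ref{thm:ptas}.

Suppose next that $\eta=1/(4\rho)$. Let $\Sigma_0$ be the exact maximizer of \eqref{eq:sdp}, and let $\Sigma^*$ be the moment tensor of the point mass at $\pi^*$. Then $\|\Sigma^*\|_F=1$ and $h(\Sigma^*)\ge\rho$. First-order optimality gives $h(\Sigma^*)-h(\Sigma_0)\le2\eta\ip{\Sigma_0}{\Sigma^*-\Sigma_0}$, and \eqref{eq:rip} gives $h(\Sigma_0)^2\le\|\Sigma_0\|_F^2+\delta$. Thus
\[
\ip{\Sigma_0}{\Sigma^*}\ge h(\Sigma_0)^2-\delta+2\rho\big(\rho-h(\Sigma_0)\big)=\rho^2-\delta+\big(h(\Sigma_0)-\rho\big)^2 .
\]
By strong concavity, $\eta\|\Sigma-\Sigma_0\|_F^2\le1/n$. It follows that
\[
\E[\ov(\hat\pi,\pi^*)^2]=\ip{\widehat\Sigma}{\Sigma^*}\ge\rho^2-\delta-\eps/10-2/\sqrt n\ge\rho^2-\eps .\qedhere
\]
\end{proof}

\subsection{Invariant pairs and the Gaussian bipartite model}

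If the noise is chosen without knowledge of the coordinate basis, recovery is exact. The noise may otherwise depend on $A$ in any way.

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $A_0,B_0$ be symmetric traceless matrices of stable rank at least $n^\alpha$ with $\ip{A_0}{B_0}\ge\rho\|A_0\|_F\|B_0\|_F$, where $\rho>0$ is fixed. Let
\[
A=UA_0U^\top,\qquad B^{\pi^*}=UB_0U^\top,
\]
with $U$ Haar orthogonal. Let $\widehat X$ be the best of $n$ runs in Theorem~\ref{thm:ptas} with $\eps=c\rho^5$. With probability $1-o(1)$, uniformly in $(A_0,B_0)$,
\[
\pi^*(i)=\operatorname*{argmax}_j\,(A\widehat XB)_{ij}\qquad\text{for all }i\in[n].
\]
\end{theorem}

The algorithm does not need to know $A_0$ or $B_0$. By conditioning, the theorem applies to any pair $(A,B^{\pi^*})$ whose law is invariant under simultaneous conjugation and which meets the hypotheses with probability $1-o(1)$. Here are three examples, each taken after removing traces.
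\begin{itemize}
\item The Gaussian Wigner model $B^{\pi^*}=A+\sigma Z$ has stable ranks of order $n$ and correlation $(1+\sigma^2)^{-1/2}+o(1)$. This gives a new proof of the main result of \cite{DL22}.
\item In the Gaussian bipartite model of \cite{FMWX19}, one observes an $n\times m$ Gaussian matrix $F$, with $m\ge n$, and a copy $G$ of $F+\sigma W$ with permuted rows and columns, where $W$ is an independent Gaussian matrix. The traceless part of $FF^\top$ has squared Frobenius norm $(1+o(1))n^2m$ and operator norm $O(\sqrt{nm})$. After alignment, its correlation with that of $GG^\top$ is $(1+\sigma^2)^{-1}+o(1)$. So the rows are recovered for every fixed $\sigma$, including when $n=o(m)$. The columns then follow from the linear assignment theorem of \cite{FMWX19} whenever $n\log(1+\frac1{4\sigma^2})\ge24\log m$.
\item The matrices $A$ and $B^{\pi^*}$ may be projections onto two random subspaces of dimension $d$ with prescribed principal angles, where $n^{\Omega(1)}\le d\le n/2$. It suffices that the mean squared cosine of the angles exceeds $d/n$ by a constant. Here $A$ has two distinct eigenvalues, and the similarity matrix of GRAMPA has rank at most two.
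\end{itemize}

\section{Proofs}

Sections~\ref{sec:prelim}--\ref{sec:assemble} prove Theorem~\ref{thm:cert}. After the preliminaries, we treat matrices with a flat spectrum, then subspaces of small dimension, and then combine the two. Section~\ref{sec:round} proves Lemma~\ref{lem:round}. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact} and Proposition~\ref{prop:lower}. Standard inequalities are collected in Appendix~\ref{app}.

\subsection{Pseudo-expectations and Kronecker sums}\label{sec:prelim}

Let $\tE$ have level $\ell$ in the variable $T$. Since $\tE$ acts on functions, any identity that holds on $\cS_n$ may be used under $\tE$. We also use three rules.
\begin{enumerate}[label=(P\arabic*)]
\item If $f,g$ are vectors with entries in $\cF_\ell$, their joint second moment matrix under $\tE$ is positive semidefinite. So inequalities between quadratic forms persist under $\tE$, and
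$|\tE f^\top Hg|\le\|H\|(\tE\|f\|_2^2)^{1/2}(\tE\|g\|_2^2)^{1/2}$.
\item Call $e\in\cF_k$ an \emph{event of degree $k$} if it takes values in $\{0,1\}$. If $k\le\ell$, then $0\le\tE e\le1$. Moreover $ef^2=(ef)^2$, so (P1) holds for $f\mapsto\tE[ef]$ with $\cF_{\ell-k}$ in place of $\cF_\ell$.
\item Call $R$ a \emph{masked permutation} if it is obtained from $T$ by replacing a fixed set of entries by zero. Then $\|HR\|_F^2+\|H(T-R)\|_F^2=\|H\|_F^2$, and likewise for $RH$. So for an event $e$ of degree less than $\ell$,
\[
\tE[e\|HR\|_F^2]\le\|H\|_F^2\,\tE e,\qquad\tE[e\|RH\|_F^2]\le\|H\|_F^2\,\tE e .
\]
\end{enumerate}
In particular, for masked permutations $R,Y$ and any matrices $F,F'$,
\begin{equation}\label{eq:trivial}
|\tE\ip R{FYF'^\top}|=|\tE\ip{F^\top R}{YF'^\top}|\le\|F\|_F\|F'\|_F .
\end{equation}
We write $T=D+N$, where $D$ is the diagonal part and $N$ the off-diagonal part. Both are masked permutations.

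The following lemma bounds a sum of Kronecker products. With $p$ of order $\log n$ it loses no logarithmic factor, and this keeps the level constant.

\begin{lemma}\label{lem:pos}
Let $Y_1,\dots,Y_r$ be random matrices whose entries are polynomials with nonnegative coefficients in independent symmetric random variables with finite moments. Let $a_1,\dots,a_r$ be deterministic matrices of norm at most $1$. If all dimensions are at most $n$, then for every integer $p\ge1$,
\[
\Big\|\sum_kY_k\otimes a_k\Big\|_{L^{2p}}\le n^{1/p}\Big\|\sum_kY_k\Big\|_{L^{2p}} .
\]
\end{lemma}

\begin{proof}
Let $H=\sum_kY_k\otimes a_k$ and $Y=\sum_kY_k$. Then
\[
\E\|H\|^{2p}\le\E\Tr(HH^\top)^p=\sum_{k_1,\dots,k_{2p}}\E\Tr\big(Y_{k_1}Y_{k_2}^\top\cdots Y_{k_{2p}}^\top\big)\,\Tr\big(a_{k_1}a_{k_2}^\top\cdots a_{k_{2p}}^\top\big).
\]
Every monomial in independent symmetric variables has nonnegative mean, so the first factor is nonnegative. The second is at most $n$. The sum is therefore at most $n\,\E\Tr(YY^\top)^p\le n^2\,\E\|Y\|^{2p}$.
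\end{proof}

We combine it with the bound
\begin{equation}\label{eq:max}
\E\max_{k\le r}\|H_k\|\le r^{1/(2p)}\max_{k\le r}\|H_k\|_{L^{2p}} .
\end{equation}

\subsection{Analysis for a flat spectrum}

\subsubsection{Two independent matrices}

\begin{lemma}\label{lem:sign}
Let $K\ge2$ be an integer and $\ell\ge16K$. For masked permutations $R,Y$, set
\[
\Psi(F,F')=\sup_{\tE}|\tE\ip R{FYF'^\top}| .
\]
If $F,F'$ are independent $n\times n$ sign matrices, then $\E\Psi(F,F')\le CK^{-1/8}n^2$. If they are independent Gaussian matrices, then $\E\Psi(F,F')\le CK^{-1/9}n^2$.
\end{lemma}

\begin{proof}
Consider sign matrices first. Define
\[
W_{ij}=\sum_{i',j'}R_{ii'}Y_{jj'}F_{ij}F'_{i'j'}\in\cF_2 .
\]
These functions take values in $\{0,\pm1\}$, and $\ip R{FYF'^\top}=\bone^\top W\bone$. Put
\[
m_1=n^{-2}\bone^\top W\bone,\qquad m_2=n^{-3}\|W\bone\|_2^2,\qquad m_4=n^{-5}\|W^\top W\bone\|_2^2 .
\]
The entries of $W\bone/n$ have mean $m_1$ and mean square $m_2$. Those of $W^\top W\bone/n^2$ have mean $m_2$ and mean square $m_4$. By (P1),
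\begin{equation}\label{eq:m4}
(\tE m_1)^4\le(\tE m_2)^2\le\tE m_4 .
\end{equation}

\emph{Introducing seeds.} Let $k_1,\dots,k_K$, $l_1,\dots,l_K$ and $h_1,\dots,h_K$ be independent uniform vertices, which we call seeds. Expanding $m_4$ shows that it is the average over the seeds of
\[
\frac1{n^2K^2}\sum_{r,s=1}^K\sum_{i,j}W_{ik_r}W_{ij}W_{l_sj}W_{l_sh_s} .
\]
The square of each summand is an event of degree $16$, so each summand has pseudo-expectation in $[-1,1]$. At a total cost of $O(K^2/n)$, we may therefore discard the seeds for which two of the $k_r$ or two of the $l_s$ coincide, and discard the terms with $i\in\{l_s\}$ or $j\in\{k_r\}$. Fix such seeds. Let $F^\circ$ be $F$ with the rows $l_s$ and the columns $k_r$ replaced by zero.

Let $e$ be the event that $T$ sends the seeds to prescribed images $k_r',l_s',h_s'$. It has degree $3K$, and these events sum to $1$. Each row of $R$ and of $Y$ has at most one nonzero entry. So on $e$ the remaining sum equals $n^{-2}\vecc(R)^\top H\vecc(Y)$, where
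\[
H=\frac1{K^2}\sum_{r,s}c_{rs}\big[\diag(F_{\cdot k_r})F^\circ\diag(F_{l_s\cdot})\big]\otimes\big[\diag(F'_{\cdot k'_r})F'\diag(F'_{l'_s\cdot})\big] .
\]
The numbers $c_{rs}\in\{0,\pm1\}$ record the masks and the value of $W_{l_sh_s}$ on $e$. By (P2) and (P3),
$|\tE[e\vecc(R)^\top H\vecc(Y)]|\le n\|H\|\,\tE e$. Summing over $e$,
\begin{equation}\label{eq:m4H}
\sup_{\tE}\tE m_4\le\frac1n\avg_{\rm seeds}\ \max_{k',l',c}\|H\|+O(K^2/n).
\end{equation}
The maximum is over at most $n^{2K}3^{K^2}$ choices.

\emph{The norm of $H$.} Take $p=\lceil K\log n\rceil$ and condition on $F'$. Lemma~\ref{lem:pos} and \eqref{eq:max} give
\[
\E\Big[\max_{k',l',c}\|H\|\,\Big|\,F'\Big]\le C\|F'\|\cdot\|\diag(u)F^\circ\diag(v)\|_{L^{2p}},\qquad u=\frac1K\sum_rF_{\cdot k_r},\quad v=\frac1K\sum_sF_{l_s\cdot} .
\]
The pair $(u,v)$ is independent of $F^\circ$. Each of the two vectors has independent entries in $[-1,1]$ with second moment $1/K$. By Hoeffding's inequality, $\|u\|_2^2$ and $\|v\|_2^2$ are at most $2n/K$ except with probability $2e^{-n/K^2}$. Lemmas~\ref{lem:compare}(b) and~\ref{lem:standard}(b) then bound the last norm by $C\sqrt{n/K}$. Also $\E\|F'\|\le C\sqrt n$. So \eqref{eq:m4H} has mean at most $CK^{-1/2}$, and \eqref{eq:m4} with Jensen's inequality proves the first claim.

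\emph{Gaussian matrices.} The function $\Psi$ is a seminorm in each argument. Replace by zero all Gaussian entries that exceed $L=\sqrt{\log K}$ in absolute value. By \eqref{eq:trivial}, this changes $\E\Psi$ by at most $Ce^{-L^2/8}n^2$. By Lemma~\ref{lem:compare}(a), the truncated matrices contribute at most $L^2$ times the bound for signs. The total is at most $CK^{-1/8}(\log K)n^2$.
\end{proof}

\subsubsection{Decoupling}

\begin{lemma}\label{lem:flat}
Let $K\ge2$ and $\ell\ge16K$. Let $A$ follow the Wigner model and put $\kappa=\beta$, or let $A$ be the off-diagonal part of $U\Lambda U^\top$, where $U$ is Haar, $\|\Lambda\|_F\le n$ and $\|\Lambda\|\le\kappa\sqrt n$ with $\kappa\ge1$. Then for $Y\in\{N,D\}$,
\[
\E\sup_{\tE}|\tE\ip N{AYA}|\le C\kappa^2K^{-1/9}n^2 .
\]
\end{lemma}

\begin{proof}
We have $\ip N{AYA}=\sum N_{ii'}Y_{jj'}A_{ij}A_{i'j'}$, summed over $i\ne i'$ and all $j,j'$. The terms with $j=i$ or $j'=i'$ vanish. For the terms with $j=i'$ or $j'=i$, the weights $\tE[N_{ii'}Y_{jj'}]$ are nonnegative and sum to at most $2n$. These terms contribute at most $2n\|A\|_\infty^2$. This has mean $O(n^{3/2})$, by boundedness or by Lemma~\ref{lem:entries} with $k=8$.

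In the remaining terms, $\{j,j'\}$ is disjoint from $\{i,i'\}$. Place the vertices independently and uniformly in three sets $V_1,V_2,V_3$. Let $R$ be $T$ masked to $V_1\times V_2$, and let $Y'$ be $Y$ masked to $V_3\times V_3$. The remaining terms add up to $81\,\E_V\ip R{AY'A}$ if $Y=N$, and to $27\,\E_V\ip R{AY'A}$ if $Y=D$. It thus suffices to bound $\E\Psi(A,A)$ for a fixed partition, with $\Psi$ defined by $R$ and $Y'$. By \eqref{eq:trivial} we may ignore the exponentially rare partitions with $\min(|V_1|,|V_2|)<n/4$.

The quantity $\Psi(A,A)$ involves only the block $A_{V_1V_3}$ of its first argument and the block $A_{V_2V_3}$ of its second. In the Wigner model these blocks are independent, and Lemma~\ref{lem:compare}(a) replaces each by $\beta$ times a sign matrix. In the invariant case, conjugate $U\Lambda U^\top$ by $\diag(O_1,O_2,\bI)$, where $O_1,O_2$ are independent Haar matrices acting on $V_1,V_2$. This shows that the blocks have the joint law of $(O_1A_{V_1V_3},O_2A_{V_2V_3})$. Condition on $A$ and apply Lemma~\ref{lem:compare}(c) to $O_1$ and then to $O_2$. Each block is replaced by $C\kappa$ times an independent Gaussian matrix. In both cases Lemma~\ref{lem:sign} finishes the proof.
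\end{proof}

\subsection{Analysis for a low-dimensional subspace}

Lemma~\ref{lem:flat} is of no use when $\sr(A)=o(n)$, since $\kappa$ is then unbounded. This range needs a different certificate. Let $Q$ be the least power of two with $Q\ge8/\alpha$.

\begin{lemma}\label{lem:low}
Let $K\ge4$ be an integer, $\ell\ge QK$ and $n^{\alpha/2}\le d\le n/K^2$. If $U_d$ consists of $d$ columns of a Haar orthogonal matrix, then
\[
\E\sup_{\tE}\tE\|U_d^\top NU_d\|_F^2\le C_\alpha K^{-1/(2Q)}d .
\]
\end{lemma}

The proof occupies the rest of this subsection. Its $o(\cdot)$ terms are uniform in $d$.

\subsubsection{Reduction to a sum of even powers}

Write $U_d=G(G^\top G)^{-1/2}$ with $G$ an $n\times d$ Gaussian matrix. By Lemma~\ref{lem:standard}(a), $G^\top G\succeq n\bI/4$ except with probability $2e^{-cn}$. In that case $\tE\|U_d^\top NU_d\|_F^2\le16n^{-2}\,\tE\|G^\top NG\|_F^2$. Otherwise we use the bound $d$ from (P3).

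Let $V$ be a uniformly random subset of $[n]$, and let $R$ be $T$ masked to $V\times V^c$. Then $N=4\E_VR$, so $\tE\|G^\top NG\|_F^2\le16\,\E_V\tE\|G^\top RG\|_F^2$. For fixed $V$, the two factors $G$ involve disjoint sets of rows. We may therefore replace the second by an independent copy $G'$. Setting
\[
Z=\frac1nG^\top RG',\qquad z=\frac1d\|Z\|_F^2,
\]
it remains to prove that $\E\sup_{\tE}\tE z\le C_\alpha K^{-1/(2Q)}$.

By (P1) and (P3), $\tE z\le\|G\|^2\|G'\|^2/n^2$. So the event that $\|G\|$ or $\|G'\|$ exceeds $2\sqrt n$ contributes $o(1)$. Outside it, (P1)--(P3) show that for every event $e$ of degree less than $\ell$ and all $d\times d$ matrices $P,P'$,
\begin{equation}\label{eq:Zbounds}
\tE[e\|Z\|_F^2]\le16d\,\tE e,\qquad|\tE[e\ip Z{PZP'}]|=|\tE[e\ip{P^\top Z}{ZP'}]|\le16\|P\|_F\|P'\|_F\,\tE e .
\end{equation}

Let $M=GZG'^\top/d$ and $\mu_i=\sum_{i'}R_{ii'}M_{ii'}$. Then $z=\frac1n\ip RM=\frac1n\sum_i\mu_i$. A row of $R$ has at most one nonzero entry, so
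\[
\sum_{i'}M_{ii'}^Q-\mu_i^Q=\sum_{i'}\big((1-R_{ii'})M_{ii'}^{Q/2}\big)^2 .
\]
Repeated use of (P1) now gives
\begin{equation}\label{eq:power}
(\tE z)^Q\le\frac1n\sum_i\tE\mu_i^Q\le\frac1n\,\tE\sum_{i,i'}M_{ii'}^Q .
\end{equation}

\subsubsection{Introducing seeds}

We keep two of the $Q$ factors of $M_{ii'}^Q$ and express the other $q=Q-2$ through seeds. If $g_i,g'_i$ are the rows of $G,G'$, then
\[
M_{ii'}=\frac{g_i^\top Zg'_{i'}}d=\frac1n\sum_{s,s'}R_{ss'}\frac{\ip{g_i}{g_s}}{\sqrt d}\,\frac{\ip{g'_{i'}}{g'_{s'}}}{\sqrt d} .
\]
For an array of seeds $S=(s_{kr})\in[n]^{K\times q}$, define
\[
f_{S,k}(i)=\prod_{r=1}^q\frac{\ip{g_i}{g_{s_{kr}}}}{\sqrt d},\qquad H_{S,k}=\sum_{i=1}^nf_{S,k}(i)\,g_ig_i^\top .
\]
Define $H'_{S',k}$ from $G'$ in the same way. Let $e_{SS'}=\prod_{k,r}T_{s_{kr}s'_{kr}}$. This is an event of degree $qK<\ell$, and $\sum_{S'}e_{SS'}=\sum_Se_{SS'}=1$. Let $c_k=c_k(S,S')\in\{0,1\}$ indicate that none of the entries $(s_{kr},s'_{kr})$, $r\le q$, is removed by the mask. Expanding $M_{ii'}^q$ with the $k$th row of $S$, and averaging over $k$, gives the identity
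\begin{equation}\label{eq:expand}
\sum_{i,i'}M_{ii'}^Q=n^{-qK}\sum_{S,S'}e_{SS'}\,\frac1{Kd^2}\sum_{k=1}^Kc_k\ip Z{H_{S,k}ZH'_{S',k}} .
\end{equation}

Next we replace $H_{S,k}$ by a simpler matrix $\tH_{S,k}$. If $S$ has a repeated entry, put $\tH_{S,k}=0$. Otherwise let $\hat v_{kr}$ be the Gram--Schmidt orthonormalization of the $qK$ vectors $v_{kr}=g_{s_{kr}}/\sqrt d$. For $i\notin S$, let $\gamma_i$ be the component of $g_i$ orthogonal to all of them, and set
\[
\hat f_k(i)=\prod_{r=1}^q\ip{g_i}{\hat v_{kr}},\qquad\tilde f_k(i)=\hat f_k(i)\,\bone\{|\hat f_k(i)|\le\sqrt K\},\qquad\tH_{S,k}=\sum_{i\notin S}\tilde f_k(i)\,\gamma_i\gamma_i^\top .
\]
Given the seed rows, the $\gamma_i$ are standard Gaussian vectors in a subspace of dimension $d-qK$. The $\tilde f_k(i)$ are symmetric with variance at most $1$. All these variables are conditionally independent. Define $\tH'_{S',k}$ from $G'$ likewise.

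\begin{lemma}\label{lem:approx}
For each $k$, $\ \avg_S\E\|\tH_{S,k}\|_F^2\le2nd^2$ and $\ \avg_S\E\|H_{S,k}-\tH_{S,k}\|_F^2\le C_\alpha nd^2/K$.
\end{lemma}

\begin{proof}
The summands of $\tH_{S,k}$ are conditionally independent and centered, which gives the first bound. For the second we split the sum defining $H_{S,k}$.

\emph{Seed rows.} Consider the term $i=s_{k'r}$, and average its squared Frobenius norm over the other entries of $S$. The result is
\[
\|g_i\|_2^4\,\frac{\|g_i\|_2^4}d\Big(\frac{\|Gg_i\|_2^2}{nd}\Big)^{q-1}\quad\text{if }k'=k,\qquad\|g_i\|_2^4\Big(\frac{\|Gg_i\|_2^2}{nd}\Big)^q\quad\text{if }k'\ne k .
\]
Since $\|G\|^2/n$ and $\|g_i\|_2^2/d$ have bounded moments, the means are at most $C_\alpha d^3$ and $C_\alpha d^2$. By the triangle inequality, the seed rows together have mean square at most $C_\alpha(d^{3/2}+Kd)^2\le C_\alpha nd^2/K^2$.

\emph{Other rows.} Given the seed rows, the matrices $\Xi_i=f_{S,k}(i)g_ig_i^\top-\tilde f_k(i)\gamma_i\gamma_i^\top$, $i\notin S$, are i.i.d. Here the second term is absent if $S$ has a repetition. Denote their conditional mean by $\bar\Xi$. Then
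\begin{equation}\label{eq:Xi}
\E\Big\|\sum_{i\notin S}\Xi_i\Big\|_F^2\le n\,\E\|\Xi_i\|_F^2+n^2\,\E\|\bar\Xi\|_F^2 .
\end{equation}
For $J\subseteq[q]$, let $\omega(J)$ be the sum over all pairings of $J$ of the product of $\ip{v_{kr}}{v_{kt}}$ over the pairs $\{r,t\}$. The second term of $\Xi_i$ is centered, so Wick's formula gives
\[
\bar\Xi=\omega([q])\,\bI+\sum_{r\ne t}\omega([q]\setminus\{r,t\})\,v_{kr}v_{kt}^\top .
\]
For every $S$ this yields $\E\|\bar\Xi\|_F^2\le C_\alpha d$, so \eqref{eq:Xi} is at most $C_\alpha n^2d$. Arrays with a repetition form a fraction $O(1/n)$ of all arrays. They thus contribute $o(nd^2)$ to the average.

Now let $S$ have no repetition. The inner products within one pairing are independent, with second moment $1/d$. Hence $\E\|\bar\Xi\|_F^2\le C_\alpha d^{1-q/2}=C_\alpha d^{2-Q/2}\le C_\alpha d^2/n^2$, and the second term of \eqref{eq:Xi} is $o(nd^2)$.

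For the first term, write $\Xi_i=(f_{S,k}(i)-\tilde f_k(i))g_ig_i^\top+\tilde f_k(i)(g_ig_i^\top-\gamma_i\gamma_i^\top)$. As $d\to\infty$, the Gram matrix of the $v_{kr}$ tends to the identity, so $\|v_{kr}-\hat v_{kr}\|_2\to0$ in every $L^p$. Therefore $\|f_{S,k}(i)-\hat f_k(i)\|_{L^4}=o(1)$. Also
\[
\E(\hat f_k(i)-\tilde f_k(i))^4\le K^{-2}\,\E\hat f_k(i)^8\le C_\alpha K^{-2}.
\]
Finally, $\|g_ig_i^\top-\gamma_i\gamma_i^\top\|_F\le2\|g_i\|_2\|g_i-\gamma_i\|_2$, which is $O(\sqrt d)$ in $L^4$. By the Cauchy--Schwarz inequality, $\E\|\Xi_i\|_F^2\le C_\alpha d^2/K$.
\end{proof}

\begin{lemma}\label{lem:kron}
For every $S$,
\[
\E\max_{S',\ c\in\{0,1\}^K}\Big\|\sum_kc_k\,\tH_{S,k}\otimes\tH'_{S',k}\Big\|\le C\sqrt K\,nd .
\]
\end{lemma}

\begin{proof}
We may assume that $S$ has no repetition. Take $p=\lceil QK\log n\rceil$, so that $p=o(d)$. Condition on the seed rows. For a nonempty set $J\subseteq[K]$, in a suitable orthonormal basis,
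\[
\sum_{k\in J}\tH_{S,k}=\Gamma^\top\diag(w)\Gamma,\qquad w_i=\sum_{k\in J}\tilde f_k(i),
\]
where $\Gamma$ is a Gaussian matrix independent of $w$. The $w_i$ are independent and symmetric, with variance at most $|J|$ and $|w_i|\le|J|\sqrt K$. By Hoeffding's inequality, $\|w\|_2$ has $L^{2p}$ norm at most $2\sqrt{|J|n}$, and $\sum_iw_i$ has $L^{2p}$ norm $O(\sqrt{np})=o(\sqrt{nd})$. Lemma~\ref{lem:standard}(c) and the assumption $K^2d\le n$ give
\begin{equation}\label{eq:Hnorm}
\Big\|\sum_{k\in J}\tH_{S,k}\Big\|_{L^{2p}}\le C\big(\sqrt{|J|nd}+|J|\sqrt K\,d\big)\le C\sqrt{|J|nd} .
\end{equation}
Let $h'=\max_{S',k}\|\tH'_{S',k}\|$. By \eqref{eq:max} and \eqref{eq:Hnorm} with $|J|=1$, $\E h'\le C\sqrt{nd}$.

Now condition also on $G'$. The entries of $\tH_{S,k}$ are polynomials with nonnegative coefficients in the independent symmetric variables $\Gamma_{ij}$ and $\tilde f_k(i)$. Apply Lemma~\ref{lem:pos} with $a_k=c_k\tH'_{S',k}/h'$, then \eqref{eq:Hnorm} with $J=[K]$, and then \eqref{eq:max} over the $n^{qK}2^K$ choices of $(S',c)$. The conditional mean of the maximum is at most $Ch'\sqrt{Knd}$.
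\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:low}}

Apply $\tE$ to \eqref{eq:expand}, and write $HZH'=\tH Z\tH'+(H-\tH)ZH'+\tH Z(H'-\tH')$. The weights $n^{-qK}\tE e_{SS'}$ form a probability distribution on pairs $(S,S')$, and both of its marginals are uniform. So \eqref{eq:Zbounds} and the Cauchy--Schwarz inequality give
\begin{align*}
\tE\sum_{i,i'}M_{ii'}^Q\le{}&\frac{16}{Kd}\avg_S\ \max_{S',c}\Big\|\sum_kc_k\tH_{S,k}\otimes\tH'_{S',k}\Big\|\\
&+\frac{16}{d^2}\avg_k\Big(\avg_S\|H_{S,k}-\tH_{S,k}\|_F^2\Big)^{1/2}\Big(\avg_{S'}\|H'_{S',k}\|_F^2\Big)^{1/2}\\
&+\frac{16}{d^2}\avg_k\Big(\avg_S\|\tH_{S,k}\|_F^2\Big)^{1/2}\Big(\avg_{S'}\|H'_{S',k}-\tH'_{S',k}\|_F^2\Big)^{1/2}
\end{align*}
whenever $\|G\|,\|G'\|\le2\sqrt n$. The right side does not depend on $\tE$. By Lemmas~\ref{lem:approx} and~\ref{lem:kron}, its mean is at most $C_\alpha n/\sqrt K$. Now \eqref{eq:power} and Jensen's inequality yield $\E\sup_{\tE}\tE z\le C_\alpha K^{-1/(2Q)}$, as required. \qed

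\subsection{Proof of Theorem~\ref{thm:cert}}\label{sec:assemble}

In the invariant model, rescale so that $\|A\|_F=n$. In both models let
\[
\Delta'=n^{-2}\sup_{\tE}\big|\tE[\ip T{ATA}-(\Tr T)^2]\big| .
\]
By \eqref{eq:trivial}, $|\Delta_\ell(A)-\Delta'|\le|1-\|A\|_F^2/n^2|$. We will show that $\E\Delta'\le C\delta$ and that $\Delta'$ concentrates. Replacing $\delta$ by $c\delta$ then gives the theorem. We start from
\begin{equation}\label{eq:split}
\ip T{ATA}=\ip D{ADA}+2\ip N{ADA}+\ip N{ANA}.
\end{equation}

\subsubsection{Fixed points}

\begin{lemma}\label{lem:had}
In both models, $\E\|A\circ A-\bJ\|=o(n)$.
\end{lemma}

\begin{proof}
It suffices to show that $\E\Tr(A\circ A-\bJ)^4=o(n^4)$. The entries of $A$ have bounded moments, by Lemma~\ref{lem:entries} in the invariant model. Terms with a repeated index thus contribute $O(n^3)$. In the Wigner model the other terms vanish.

In the invariant model, they all equal $\E[(A_{12}^2-1)(A_{23}^2-1)(A_{34}^2-1)(A_{41}^2-1)]$. Let $G$ be an $n\times4$ Gaussian matrix with rows $g_a$, and let $S=G^\top G/n$. Since $\Tr\Lambda=0$, the $4\times4$ corner of $A$ has the law of
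\[
S^{-1/2}\Big(\sum_a\frac{\lambda_a}n(g_ag_a^\top-\bI)\Big)S^{-1/2}.
\]
Here $S\to\bI$ in probability, $\sum_a(\lambda_a/n)^2=1$ and $\max_a|\lambda_a|/n\le n^{-\alpha/2}$. By the Lindeberg central limit theorem, along any admissible sequence $\Lambda$, the four entries converge to independent standard Gaussians. Their moments are bounded, so the expectation tends to zero.
\end{proof}

Let $x$ be the diagonal of $T$. Then $\ip D{ADA}-(\Tr T)^2=x^\top(A\circ A-\bJ)x$. By (P1), its pseudo-expectation is at most $n\|A\circ A-\bJ\|$ in absolute value, which has mean $o(n^2)$. In view of \eqref{eq:split}, it remains to prove
\begin{equation}\label{eq:goal}
\E\sup_{\tE}|\tE\ip N{AYA}|\le C\delta n^2,\qquad Y\in\{N,D\}.
\end{equation}
For the Wigner model this is Lemma~\ref{lem:flat} with $K=\lceil(\beta^2/\delta)^9\rceil$.

\subsubsection{Summing over spectral scales}

We turn to the invariant model. The spectrum may be spread over $\log n$ scales, and we must not lose a factor for their number. Put $\theta=\delta^2$. Let $K_1\ge4$ be the least integer for which the bound in Lemma~\ref{lem:low} is at most $\theta^2d$. Set
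\[
\kappa=K_1/\theta,\qquad K_2=\lceil(\kappa^2/\delta)^9\rceil .
\]
We need $\ell\ge\max(QK_1,16K_2)$. Since $Q\le16/\alpha$, this holds when $\ell\ge C_\alpha\delta^{-C/\alpha}$.

With $\hat N=U^\top NU$ and $\hat Y=U^\top YU$, we have
\[
\ip N{AYA}=\sum_{a,b}\lambda_a\lambda_b\hat N_{ab}\hat Y_{ab}=\ip N{A_\flat YA_\flat}+\sum_{(a,b)\in\Omega}\lambda_a\lambda_b\hat N_{ab}\hat Y_{ab}.
\]
Here $A_\flat$ keeps the eigenvalues with $|\lambda_a|\le\kappa\sqrt n$, and $\Omega$ is the set of pairs with $\max(|\lambda_a|,|\lambda_b|)>\kappa\sqrt n$.

\emph{The flat part.} Since $\Tr A=0$, the number $|\Tr A_\flat|$ is at most the sum of the omitted $|\lambda_a|$, hence at most $n^{3/2}/\kappa$. By Lemma~\ref{lem:entries}, $\E\sum_i(A_\flat)_{ii}^2\le2n^2/\kappa^2+Cn\le3\delta^2n^2$. So by \eqref{eq:trivial}, removing the diagonal of $A_\flat$ costs at most $C\delta n^2$ in mean. Lemma~\ref{lem:flat} with $K=K_2$ bounds what is left by $C\delta n^2$.

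\emph{The large eigenvalues.} By (P3), the arrays $\nu_{ab}=\tE\hat N_{ab}^2$ and $\tE\hat Y_{ab}^2$ are nonnegative with all row and column sums at most $1$. As $|\lambda_a\lambda_b|\le(\lambda_a^2+\lambda_b^2)/2$, we get $\sum_{a,b}|\lambda_a\lambda_b|\,\tE\hat Y_{ab}^2\le n^2$. So by (P1),
\begin{equation}\label{eq:Omega}
\Big|\tE\sum_\Omega\lambda_a\lambda_b\hat N_{ab}\hat Y_{ab}\Big|\le n\Big(\sum_\Omega|\lambda_a\lambda_b|\,\nu_{ab}\Big)^{1/2}.
\end{equation}
If $\min(|\lambda_a|,|\lambda_b|)\le\theta\max(|\lambda_a|,|\lambda_b|)$, then $|\lambda_a\lambda_b|\le\theta(\lambda_a^2+\lambda_b^2)$. Such pairs contribute at most $2\theta n^2$ to the last sum.

For any other pair in $\Omega$, both $\lambda_a^2$ and $\lambda_b^2$ exceed $\theta^2\kappa^2n=K_1^2n$. Setting $I_t=\{a:\lambda_a^2>\max(t,K_1^2n)\}$, we then have
\[
|\lambda_a\lambda_b|\le\frac1\theta\min(\lambda_a^2,\lambda_b^2)=\frac1\theta\int_0^\infty\bone\{a,b\in I_t\}\,dt .
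\]
These pairs contribute at most $\theta^{-1}\int_0^\infty\tE\|U_{I_t}^\top NU_{I_t}\|_F^2\,dt$, where $U_{I_t}$ consists of the columns indexed by $I_t$. Note that $|I_t|\le n/K_1^2$, that $\int_0^\infty|I_t|\,dt\le n^2$, and that $I_t$ is empty for $t\ge n^{2-\alpha}$. Use Lemma~\ref{lem:low} when $|I_t|\ge n^{\alpha/2}$, and the trivial bound $|I_t|$ otherwise. This gives
\[
\E\sup_{\tE}\sum_\Omega|\lambda_a\lambda_b|\,\nu_{ab}\le2\theta n^2+\theta^{-1}\big(\theta^2n^2+n^{2-\alpha/2}\big)\le4\delta^2n^2 .
\]
With \eqref{eq:Omega}, this proves \eqref{eq:goal}.

\subsubsection{Concentration}

In the invariant model we may take $U$ Haar on $SO(n)$, since changing the sign of a column does not change $A$. By \eqref{eq:trivial}, $\Delta'$ is a Lipschitz function of $U$ with constant $4\|\Lambda\|/n\le4n^{-\alpha/2}$. Lemma~\ref{lem:standard}(d) gives $\Delta'\le\E\Delta'+\delta$ except with probability $2\exp(-c\delta^2n^{1+\alpha})$.

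In the Wigner model,
\[
n^2\Delta'+\|A\|_F^2=\sup_{\tE,\ \pm}\Big\{\tfrac12\tE\|A\pm TAT^\top\|_F^2\mp\tE(\Tr T)^2\Big\}.
\]
This is a convex function of the entries, and it is $C\beta n$-Lipschitz on the cube $|A_{ij}|\le\beta$. The same is true of $\|A\|_F^2$. By Lemma~\ref{lem:standard}(e), both are within $\delta n^2$ of their means, except with probability $4\exp(-c\delta^2n^2/\beta^4)$. In both models, $\Delta_\ell(A)\le C\delta$ with probability at least $1-e^{-n}$. \qed

\subsection{Rounding}\label{sec:round}

We prove Lemma~\ref{lem:round}.

\emph{Conditioning.} Let $\tE_t$ be the random pseudo-expectation after $t$ conditionings. Set $\bar X_t=\tE_tX$ and $\mathcal C_t=\tE_t[X\otimes X]-\bar X_t\otimes\bar X_t$. If $(\bar X_t)_{ij}=0$, then $\tE_t[X_{ij}f]=0$ for all $f\in\cF_2$, by (P1). It follows that $\tE_tf$ is a martingale for such $f$. Therefore
\[
\E\|\bar X_{t+1}\|_F^2-\E\|\bar X_t\|_F^2=\frac1n\,\E\sum_{i,j:\,(\bar X_t)_{ij}>0}\frac{\|\tE_t[X_{ij}X]-(\bar X_t)_{ij}\bar X_t\|_F^2}{(\bar X_t)_{ij}}\ge\frac1n\,\E\|\mathcal C_t\|_F^2 .
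\]
Since $\bar X_t$ is doubly stochastic, $\|\bar X_t\|_F^2\le n$. Summing over $t=0,\dots,\ell-3$ shows that the average of $\E\|\mathcal C_t\|_F^2$ is at most $n^2/(\ell-2)$. Hence the matrix $\bar X$ passed to step 4 satisfies
\begin{equation}\label{eq:cond}
\|\Sigma-n^{-1}\E[\bar X\otimes\bar X]\|_F=n^{-1}\big\|\avg_t\E\,\mathcal C_t\big\|_F\le(\ell-2)^{-1/2}.
\end{equation}

\emph{Merging.} This step follows \cite{AFK02}. By Birkhoff's theorem, write $\bar X$ as a convex combination of at most $n^2$ permutation matrices. Round the weights to multiples of $2^{-h}$, where $h=\lceil3\log_2n\rceil$. We obtain a list of $2^h$ permutation matrices whose average $Z_0$ has $\|Z_0-\bar X\|_1\le2$.

In each of $h$ rounds, group the list into pairs and merge each pair $(P,P')$ as follows. The union of the two matchings is a disjoint union of alternating cycles. Let $s=\lceil\sqrt n\rceil$. Cut each cycle with more than $2s$ rows into arcs with between $s$ and $2s$ rows, and close each arc by redirecting its last $P'$-edge. This changes $P'$ in at most $\sqrt n$ rows and gives a permutation matrix $P''$. On each cycle of $P\cup P''$, keep the edges of $P$ or those of $P''$ according to an independent fair coin. After $h$ rounds, a single permutation matrix $\widehat X$ remains.

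Let $Z_k$ be the average of the list after $k$ rounds, and let $Z_k'$ be its value after the redirections in the next round. Then $\|Z_k'-Z_k\|_1\le\sqrt n$, so $\|Z'_k\otimes Z'_k-Z_k\otimes Z_k\|_1\le2n^{3/2}$. If that round has $m$ pairs, then
\[
Z_{k+1}=Z_k'+\frac1m\sum_{\text{cycles }c}\xi_c\Theta_c ,
\]
where the $\xi_c$ are independent signs and $\Theta_c$ is the restriction of $(P-P'')/2$ to $c$. We have $\|\Theta_c\|_1\le2s$ and $\sum_c\|\Theta_c\|_1\le mn$. So the conditional mean of $Z_{k+1}\otimes Z_{k+1}-Z_k'\otimes Z_k'$, which is $m^{-2}\sum_c\Theta_c\otimes\Theta_c$, has $\ell_1$ norm at most $2sn$. Summing over the rounds,
\[
\|\E[\widehat X\otimes\widehat X]-\E[\bar X\otimes\bar X]\|_1\le Cn^{3/2}\log n .
\]
The entries of this difference lie in $[-1,1]$, so the same bound holds for its squared Frobenius norm. Together with \eqref{eq:cond}, this proves the lemma. \qed

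\subsection{Exact recovery and the lower bound}\label{sec:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $\pi^*=\mathrm{id}$ and $\|A\|_F=\|B\|_F=n$. Let $\rho_0=\ip AB/n^2\ge\rho$.

\emph{The objective identifies most vertices.} Conjugation by $SO(n)$ is absolutely irreducible on the traceless symmetric matrices, a space of dimension $(n^2+n-2)/2$. By Schur orthogonality, given $\det U$,
\[
\E[A_{ij}B_{kl}]=\frac{\rho_0n^2}{n^2+n-2}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2n\delta_{ij}\delta_{kl}\Big).
\]
Thus $\corr(\pi)$ has mean $\rho_0\ov(\pi,\mathrm{id})^2+O(1/n)$. It is $4n^{-\alpha/2}$-Lipschitz in $U$. By Lemma~\ref{lem:standard}(d), it deviates from its mean by more than $n^{-\alpha/4}$ with probability at most $2\exp(-cn^{1+\alpha/2})=o(1/n!)$. A union bound and Theorem~\ref{thm:ptas} now give $\rho_0\ov(\hat\pi,\mathrm{id})^2\ge\rho_0-\eps-o(1)$. So the set $E=\{k:\hat\pi(k)\ne k\}$ has size at most $2\eps n/\rho$, with probability $1-o(1)$.

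\emph{One multiplication removes all errors.} The matrices $A_0B_0$, $A_0^2$ and $B_0^2$ have Frobenius norm at most $n^{2-\alpha/2}$. Apply Lemma~\ref{lem:entries} to them and to $A_0$, with $k$ a large constant. With probability $1-o(1)$,
\[
\|AB-\rho_0n\bI\|_\infty=o(n),\qquad\max_i\max\{(A^2)_{ii},(B^2)_{ii}\}\le2n,\qquad\max_iA_{ii}^4\le n .
\]
By invariance under the rotations that fix the $i$th coordinate vector, the off-diagonal part of row $i$ of $A$ is uniform on a sphere, given its norm. For a standard Gaussian vector $g\in\R^{n-1}$, we have $\sum_kg_k^4/\|g\|_2^4\le C/n$ except with probability $O(n^{-2})$. So also $\max_i\sum_kA_{ik}^4\le Cn$ with probability $1-o(1)$. On these events, for all $i,j$,
\[
|(A\widehat XB-AB)_{ij}|=\Big|\sum_{k\in E}A_{ik}(B_{\hat\pi(k)j}-B_{kj})\Big|\le(Cn|E|)^{1/4}\cdot2\sqrt{2n}\le C(\eps/\rho)^{1/4}n .
\]
For $\eps=c\rho^5$ this is at most $\rho n/4$. Every diagonal entry of $A\widehat XB$ then exceeds every off-diagonal entry.
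\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Normalize $A$ as in Section~\ref{sec:assemble}. Fix a set $V$ of $\lceil(\rho+\eps)n\rceil$ vertices. Let $B^{\pi^*}$ agree with $A$ on $V\times V$ and vanish elsewhere. By Lemma~\ref{lem:had}, $\corr(\pi^*)=\|A_{VV}\|_F/\|A\|_F\to\rho+\eps$ in probability. Given $A$, $B$ and $\pi^*|_V$, the restriction of $\pi^*$ to $V^c$ is a uniform bijection onto the remaining labels. So any estimator agrees with $\pi^*$ on at most one vertex of $V^c$ in expectation, and the claim follows.
\end{proof}

\section{Conclusion}

Random eigenvectors in one matrix make the quadratic assignment problem approximable in polynomial time, for any spectrum of polynomial stable rank and any second matrix. A ridge penalty then gives the best possible overlap with a latent matching. At constant correlation, adversarial noise thus creates no gap between efficient and inefficient estimators in these models.

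The results have several limitations. The exponent $C_0\eps^{-C/\alpha}$ is large, so the method is not a practical substitute for GRAMPA. Some growth as $\eps\to0$ is expected from the low-degree lower bound of \cite{DDL23}. Our certificates do not reach stable rank $n^{o(1)}$ or sparse Erd\H{o}s--R\'enyi graphs, and we do not know whether a constant level suffices there. Finally, we have not settled the question from \cite{FMWX19} of how much noise the doubly stochastic relaxation itself tolerates.

\appendix
\section{Concentration and comparison inequalities}\label{app}

Parts (a)--(c) and (e) below are standard; see \cite{Ver18}. Part (b) is Chevet's inequality combined with Gaussian concentration. Part (c) is Bernstein's inequality on a $\frac14$-net of the sphere, and part (e) is Talagrand's inequality. For part (d), see \cite{Mec19}.

\begin{lemma}\label{lem:standard}
Let $G$ be an $n\times d$ Gaussian matrix with $d\le n$, and let $p\ge1$ and $t\ge0$.
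\begin{enumerate}[(a)]
\item With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt n$.
\item If $\|u\|_\infty,\|v\|_\infty\le1$, then $\|\diag(u)G\diag(v)\|_{L^p}\le C(\|u\|_2+\|v\|_2+\sqrt p)$.
\item For $w\in\R^n$, $\ \|G^\top\diag(w)G-(\sum_iw_i)\bI\|_{L^p}\le C\big(\|w\|_2\sqrt{d+p}+\|w\|_\infty(d+p)\big)$.
\item If $f$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm, then under Haar measure $|f-\E f|>t$ has probability at most $2\exp(-cnt^2/L^2)$.
\item If $f$ is a convex $L$-Lipschitz function of independent variables in $[-\beta,\beta]$, then $|f-\E f|>t$ has probability at most $2\exp(-ct^2/(\beta L)^2)$.
\end{enumerate}
\end{lemma}

The next comparisons are classical. The argument for (c) goes back to \cite{MP81}.

\begin{lemma}\label{lem:compare}
Let $\psi$ be a seminorm on $m\times m'$ matrices. Let $F$ be a sign matrix and $G$ a Gaussian matrix of that size.
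\begin{enumerate}[(a)]
\item If $H$ has independent centered entries in $[-\beta,\beta]$, then $\E\psi(H)\le\beta\,\E\psi(F)$.
\item $\E\psi(F)^p\le(\pi/2)^{p/2}\,\E\psi(G)^p$ for $p\ge1$.
\item If $O$ is an $m\times m$ Haar orthogonal matrix and $H$ is fixed, then $\E\psi(OH)\le\sqrt{3/m}\,\|H\|\,\E\psi(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three follow from Jensen's inequality. For (a), a centered variable in $[-\beta,\beta]$ is a conditional mean of a uniform $\pm\beta$ variable. For (b), $\E[G\mid\operatorname{sign}G]=\sqrt{2/\pi}\operatorname{sign}G$. For (c), write an $m\times m$ Gaussian matrix as $G_0=OS$, with $S=(G_0^\top G_0)^{1/2}$ independent of $O$. By invariance, $\E S=s\bI$. Since $\E\Tr S^2=m^2$ and $\E\Tr S^4\le3m^3$, H\"older's inequality gives $s\ge\sqrt{m/3}$. Hence $\E\psi(OH)\le\sqrt{3/m}\,\E\psi(G_0H)$. The rows of $G_0H$ are independent Gaussian vectors with covariance $H^\top H\preceq\|H\|^2\bI$. Adding an independent centered Gaussian term therefore turns $G_0H$ into $\|H\|G$ in law.
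\end{proof}

\begin{lemma}\label{lem:entries}
Let $H$ be a fixed real $n\times n$ matrix and let $U$ be Haar orthogonal. For each $k\ge2$, every entry of $UHU^\top-(\Tr H/n)\bI$ has $L^k$ norm at most $C_k\|H\|_F/n$.
\end{lemma}

\begin{proof}
We may assume $\Tr H=0$. A row of $U$ is $u=g/\|g\|_2$, where $g$ is standard Gaussian and $u$ is independent of $\|g\|_2$. Thus $\E|u^\top Hu|^k=\E|g^\top Hg|^k/\E\|g\|_2^{2k}\le(C_k\|H\|_F/n)^k$. Given $u$, another row $v$ is uniform on the unit sphere of $u^\perp$, so $u^\top Hv$ has conditional $L^k$ norm at most $C_k\|H^\top u\|_2/\sqrt n$. Finally, $\E\|H^\top u\|_2^k=\E\|H^\top g\|_2^k/\E\|g\|_2^k\le(C_k\|H\|_F/\sqrt n)^k$.
\end{proof}

\end{document}
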